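# A Short Proof of Erickson's Theorem on Stationary Optimal Halting Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a branching Markov decision chain has finitely many states and actions, rewards that are real or minus infinity, and at least one halting policy. Erickson showed that there is a stationary optimal halting policy exactly when successive approximations, started at the value of a stationary halting policy, terminates in finitely many steps. For real rewards, this is also equivalent to the existence of a halting stationary optimal stopping policy. We give a short, self-contained proof. One lemma yields the initial policy, the optimal policy, and the extraction of that policy from the Gauss-Seidel method.

## 1. Introduction

Let a population evolve in discrete time according to a branching Markov decision chain with $S$ states and finitely many actions. A policy is *halting* if the population is extinct by some fixed time, and *stopping* if its expected size tends to zero. The *value* of a policy is its expected total reward.

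Eaves and Veinott [4] characterized the existence of a stationary optimal stopping policy. Erickson [5, Theorem 4.2] did the same for halting policies, allowing rewards of minus infinity. Assuming that a halting policy exists, he showed that there is a stationary optimal halting policy if and only if successive approximations, started at the value of a stationary halting policy, reaches a fixed point. In that case $S$ steps suffice. He also treated stopping optimality for real rewards, and the Gauss-Seidel method. The journal version of his report is [6], and Canbolat [2] studies halting policies under constant risk posture.

Our purpose is to simplify the proof. The difficulty lies in passing from a fixed point to a halting policy, since actions that are maximizing at the fixed point may form circuits. The argument in [5] assumes a circuit, finds the last iteration in which its actions changed, and propagates a strict improvement around it by induction on the iterations. A subsidiary argument with matrix powers excludes infinite terms. The initial halting policy comes from a separate construction.

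We start the iteration at $-\infty$ instead, and keep in each state the action with which that state first attains its final value. One chain of inequalities shows that, from a state of finite value, this action leads only to states that attained their final values earlier. This removes the induction around the circuit and the subsidiary argument. With zero rewards, it also supplies the initial halting policy. The order of the updates plays no role, so the same lemma covers the Gauss-Seidel method.

Ranking states by such times is a known device. It is close to the analysis of parent pointers in shortest-path labeling methods [7, Chapter 7], and Chatterjee, de Alfaro and Henzinger [3, §4.2] use it, under the name *entry time*, to extract strategies in reachability games. Bertsekas [1] starts at an infinite vector to obtain finite termination in minimax shortest-path problems. What is offered here is the reduction of Erickson's theorem to this device. The routine implications in Section 4 follow [5], and the bound for stopping policies is that of Eaves and Veinott. Our comparison of proofs is with [5]; of [2] and [6] we have seen only the abstracts.

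Section 3 contains the lemma, and Section 4 the main theorem and its Gauss-Seidel form. No result from the references is assumed.

## 2. Preliminaries

The states are $1,\dots,S$. An individual in state $s$ takes an action $a$ from a nonempty finite set $A_s$. It earns $r(s,a)\in[-\infty,\infty)$ and generates an expected number $p(t|s,a)\in[0,\infty)$ of individuals in state $t$. A *decision* $\delta$ specifies an action $\delta^s$ for each $s$, and so a reward vector $r_\delta$ and a nonnegative matrix $P_\delta$. Vectors are ordered componentwise and, except for suprema, have components in $[-\infty,\infty)$. We put $0\cdot(-\infty)=0$, and also write $-\infty$ for the vector with all components $-\infty$.

A *policy* is a sequence $\pi=(\delta_1,\delta_2,\dots)$ of decisions. Put
$$P_\pi^N=P_{\delta_1}\cdots P_{\delta_N},\qquad v_\pi^N=\sum_{n=1}^{N}P_\pi^{n-1}r_{\delta_n},\qquad v_\pi=\limsup_{N\to\infty}v_\pi^N,$$
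where $P_\pi^0=I$. Then $\pi$ is *halting* if $P_\pi^N=0$ for some $N$, and *stopping* if $P_\pi^N\to0$. The *optimal halting value* $v^*$ and the *optimal stopping value* $v^\circ$ are the suprema of $v_\pi$ over these two classes, so $v^*\le v^\circ$. A policy is *optimal* in its class if it attains the supremum in every state.

We identify $\delta$ with the *stationary* policy $(\delta,\delta,\dots)$. Its graph $G_\delta$ has an arc $(s,t)$ whenever $p(t|s,\delta^s)>0$. The positive entries of $P_\delta^N$ correspond to walks with $N$ arcs. Hence $\delta$ is halting if and only if $G_\delta$ has no circuit, a loop counting as a circuit. In that case the least $N$ with $P_\delta^N=0$, denoted $h_\delta$, is at most $S$. When halting decisions exist, let $h\le S$ be the largest of their $h_\delta$.

Define the monotone operators $R_\delta v=r_\delta+P_\delta v$ and $\mathcal Rv=\max_\delta R_\delta v$. Since $(R_\delta v)_s$ depends on $\delta$ only through $\delta^s$, one decision attains the maximum in all components. Call $w$ *excessive* if $\mathcal Rw\le w$. Expanding the composition gives
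$$R_{\delta_1}\cdots R_{\delta_N}v=v_\pi^N+P_\pi^Nv, \tag{1}$$
and therefore
$$v_\pi=R_{\delta_1}\cdots R_{\delta_N}v\quad\text{for every }v,\text{ if }P_\pi^N=0. \tag{2}$$

We use three consequences of (2).

**(A)** If $w$ is excessive, then $v_\pi\le w$ for every halting $\pi$. (Take $v=w$.)

**(B)** If $\delta$ is a halting decision, then $R_\delta^kv=v_\delta$ for all $v$ and all $k\ge h_\delta$. Thus $v_\delta$ is the unique fixed point of $R_\delta$.

**(C)** If $\gamma$ is a halting decision, the iterates $\mathcal R^kv_\gamma$ are nondecreasing and at most $v^*$. Indeed, $v_\gamma=R_\gamma v_\gamma\le\mathcal Rv_\gamma$, and $\mathcal R^kv_\gamma$ is the value of a halting policy that uses $k$ suitable decisions and then $\gamma$ forever.

## 3. Construction of Halting Decisions

An *update* of a vector $u$ by a decision $\alpha$ replaces some or all of its components by the corresponding components of $R_\alpha u$. Applying $R_\alpha$ or $\mathcal R$ is an update. Call $w$ *reachable* if there are vectors
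$$-\infty=u^0,\ u^1,\ \dots,\ u^n=w$$
with each $u^k$ an update of $u^{k-1}$ by some decision $\alpha_k$. Given such a sequence, the *entry time* $e(s)$ is the least $k$ with $u_s^k=w_s$. Note that $e(s)>0$ exactly when $w_s$ is finite.

**Lemma 3.1.** (Entry Times Decrease Along Arcs)

*Let $w$ be excessive and reachable, and let $\delta$ be any decision with $\delta^s=\alpha_{e(s)}^s$ whenever $e(s)>0$. Then $R_\delta w=w$, and $0<e(t)<e(s)$ for every arc $(s,t)$ of $G_\delta$ with $e(s)>0$.*

**Proof.** Since $w$ is excessive, updates preserve the inequality $u\le w$, so every $u^k\le w$. If $e(s)=0$, then $(R_\delta w)_s\le w_s=-\infty$, so equality holds. If $e(s)=k>0$, then component $s$ changes at step $k$, so
$$w_s=(R_\delta u^{k-1})_s\le(R_\delta w)_s\le w_s .$$
Thus both $r(s,\delta^s)+\sum_tp(t|s,\delta^s)u_t^{k-1}$ and $r(s,\delta^s)+\sum_tp(t|s,\delta^s)w_t$ equal the finite number $w_s$. As $u^{k-1}\le w$, this forces $u_t^{k-1}=w_t>-\infty$ whenever $p(t|s,\delta^s)>0$. Hence $0<e(t)<k$. Q.E.D.

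**Theorem 3.2.** (Existence of Halting Decisions)

*If there is a halting policy, then there is a halting decision, and every excessive reachable vector is the value of a halting decision.*

**Proof.** Halting does not depend on the rewards, so for the first claim set them all to zero. Then $w=0$ is excessive. It is also reachable, by (2) with $v=-\infty$. All entry times are positive, so by Lemma 3.1 they decrease along every arc of $G_\delta$. Hence $\delta$ is halting.

For the second claim, restore the rewards and fix a halting decision $\gamma$. In Lemma 3.1 take $\delta^s=\gamma^s$ whenever $e(s)=0$. No circuit of $G_\delta$ meets a state with $e(s)>0$, since $e$ would decrease all the way around it. Any other circuit would be a circuit of $G_\gamma$. So $\delta$ is halting, and $R_\delta w=w$ gives $w=v_\delta$ by (B). Q.E.D.

## 4. Optimality and Finite Termination of Successive Approximations

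The following is Theorem 4.2 of [5].

**Theorem 4.1.** (Stationary Optimal Halting Policies)

*Assume that some policy is halting. Then these conditions are equivalent.*

*(a) Some stationary policy is optimal halting.*

*(b) $\mathcal R^iv_\gamma=v^*$ for all $i\ge h$ (resp., some $i\ge0$) and all (resp., some) halting decisions $\gamma$.*

*(c) $\mathcal R^iv_\gamma$ is a fixed point of $\mathcal R$ for all $i\ge h$ (resp., some $i\ge0$) and all (resp., some) halting decisions $\gamma$.*

*When every reward is finite, they are also equivalent to each of the following.*

*(a°) Some halting stationary policy is optimal stopping.*

*(b°) Condition (b) holds with $v^\circ$ in place of $v^*$.*

**Proof.** Halting decisions exist by Theorem 3.2, so each "all" form implies the corresponding "some" form. It is therefore enough to derive the "all" form of (b) from (a), to derive (c) from (b) for each fixed $i$ and $\gamma$, and to derive (a) from the "some" form of (c).

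(a) $\Rightarrow$ (b). Let $\delta$ be halting with $v_\delta=v^*$. For $i\ge h$ and any halting $\gamma$, (B) and (C) give
$$v^*=R_\delta^iv_\gamma\le\mathcal R^iv_\gamma\le v^*.$$

(b) $\Rightarrow$ (c). By (C), the iterates remain at $v^*$ once they reach it.

(c) $\Rightarrow$ (a). The fixed point $w=\mathcal R^iv_\gamma$ is excessive. It is reachable because $v_\gamma=R_\gamma^S(-\infty)$. By Theorem 3.2, $w=v_\delta$ for a halting decision $\delta$, and by (A), $\delta$ is optimal halting.

Now let the rewards be finite. If (a)–(c) hold, then $v^*$ is a finite fixed point of $\mathcal R$, so (1) gives $v_\pi^N+P_\pi^Nv^*\le v^*$ for every $\pi$ and $N$. For stopping $\pi$, letting $N\to\infty$ yields $v_\pi\le v^*$. Thus $v^\circ=v^*$, and (a°) and (b°) follow. Conversely, (a°) and (b°) each equate $v^\circ$ with a vector that is at most $v^*$. So again $v^\circ=v^*$, and they become (a) and (b). Q.E.D.

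### The Gauss-Seidel Method

Let $T_{s\delta}$ be the update by $\delta$ of component $s$ alone. Put $T_\delta=T_{S\delta}\cdots T_{1\delta}$ and $\mathcal Tv=\max_\delta T_\delta v$. By monotonicity, the maximum is attained by choosing $\delta^1,\dots,\delta^S$ in turn, each to maximize the component being updated. Thus $\mathcal T$ is a *sweep* of $S$ updates, the $s$-th of which replaces component $s$ of the current vector $u$ by $(\mathcal Ru)_s$.

For a halting decision $\delta$, let $g_{\delta s}$ be one plus the largest number of arcs $(t,t')$ with $t\le t'$ on a path of $G_\delta$ starting at $s$. Let $g$ be the maximum of $g_{\delta s}$ over all states and halting decisions. This is the largest upturn number, in the terminology of [5], and $g\le h$. The next result is Theorem 4.4 of [5].

**Theorem 4.2.** (Gauss-Seidel Form)

*Theorem 4.1 holds, under the same hypotheses, with $\mathcal T$ and $g$ in place of $\mathcal R$ and $h$.*

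**Proof.** We first check the analogs of (B) and (C). For halting $\delta$ and any $v$,
$$(T_\delta^kv)_s=v_{\delta s}\qquad\text{if }k\ge g_{\delta s}. \tag{3}$$
To see this, use induction on the length of the longest path from $s$. Sweep $k$ computes component $s$ from the components $t$ for which $(s,t)$ is an arc. If $t<s$, it reads $(T_\delta^kv)_t$, and $g_{\delta t}\le k$. If $t>s$, it reads $(T_\delta^{k-1}v)_t$, and $g_{\delta t}\le k-1$. In both cases it reads $v_{\delta t}$, so the result is $(R_\delta v_\delta)_s=v_{\delta s}$.

For halting $\gamma$, the iterates $\mathcal T^kv_\gamma$ are nondecreasing because $v_\gamma=T_\gamma v_\gamma\le\mathcal Tv_\gamma$. By (C), an update of a vector bounded above by $\mathcal R^nv_\gamma$ is bounded above by $\mathcal R^{n+1}v_\gamma$. Hence $\mathcal T^kv_\gamma\le\mathcal R^{kS}v_\gamma\le v^*$.

If $\delta$ is as in (a) and $i\ge g$, then (3) gives $v^*=T_\delta^iv_\gamma\le\mathcal T^iv_\gamma\le v^*$, which is (b). The iterates remain at $v^*$ once they reach it, so (b) implies (c).

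Suppose $w=\mathcal T^iv_\gamma$ is a fixed point of $\mathcal T$. A sweep treats each component only once, so none of its updates changes $w$. That is, $\mathcal Rw=w$. As $w$ is also reachable, Theorem 3.2 and (A) give (a). The last paragraph of the proof of Theorem 4.1 applies unchanged. Q.E.D.

### Termination With an Optimal Policy

Erickson's tie-breaking rule [5] retains an action for as long as it remains maximizing. This rule produces the decision constructed in Section 3.

**Corollary 4.3.** (The Final Decision Is Optimal Halting)

*Let $\gamma$ be a halting decision, $v^k=\mathcal R^kv_\gamma$ and $\delta_0=\gamma$. For $k\ge1$, choose $\delta_k$ with $R_{\delta_k}v^{k-1}=v^k$, taking $\delta_k^s=\delta_{k-1}^s$ whenever $(R_{\delta_{k-1}}v^{k-1})_s=v_s^k$. If $v^i$ is a fixed point of $\mathcal R$, then $\delta_i$ is optimal halting with value $v^i$. If the rewards are finite, $\delta_i$ is also optimal stopping. The same holds with $\mathcal T$ and $T_\delta$ in place of $\mathcal R$ and $R_\delta$.*

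**Proof.** Put $v^{-1}=v^0$. For $k\ge1$,
$$v^{k-1}=R_{\delta_{k-1}}v^{k-2}\le R_{\delta_{k-1}}v^{k-1}\le v^k,$$
so the action in $s$ changes only when component $s$ increases. Hence $\delta_i^s$ is the action with which that component first reaches $v_s^i$, or is $\gamma^s$ if $v_s^0=v_s^i$.

Precede the iteration by the $S$ applications of $R_\gamma$ that lead from $-\infty$ to $v_\gamma$. These never exceed $v_\gamma$, so $\delta_i$ is the decision that the proof of Theorem 3.2 builds from the combined sequence. Thus $\delta_i$ is halting with value $v^i$, and $v^i=v^*$ by (A). For finite rewards, $v^*=v^\circ$ by Theorem 4.1.

The display also holds with $T$ in place of $R$. Sweep $k$ then consists of $S$ updates by $\delta_k$, only one of which affects component $s$, so the same conclusion follows. Q.E.D.

**Algorithm.** First set the rewards to zero and compute $\mathcal R^S(-\infty)$. If this is not $0$, then by (B) and Theorem 3.2 no policy is halting. Otherwise Lemma 3.1 gives a halting decision $\gamma$. Next restore the rewards, compute $v_\gamma=R_\gamma^S(-\infty)$, and run the iteration of Corollary 4.3. If $v^i$ is a fixed point for some $i\le S$, then $\delta_i$ is optimal halting. If not, no stationary optimal halting policy exists. In all, the operators are applied at most $3S+1$ times.
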